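# Using competing events to correct causal mediation analysis for confounding by a shared frailty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposing a treatment effect on a cause-specific cumulative incidence ordinarily requires that nothing unmeasured confound the mediator and the events, or one event and another. We show that in a randomized trial the competing events can themselves remove such confounding, provided that it acts through a time-constant frailty multiplying all cause-specific hazards. The hazards are nonparametric, and the law of the frailty and its dependence on the mediator are unknown. We assume that one event type is insensitive to the mediator, or that two types respond to separate markers, and that treatment has a time-constant direct effect on one such type. We also assume a checkable relevance condition, and either a moment-determinate frailty or one hazard that is analytic at time zero. First-event data then identify the controlled risk curve and, under mediator overlap, the mediated, direct and competing effects. For estimation we further assume bounded frailty, proportional hazards with a regular parametric model for the relative hazards, an initially constant mix of event types, and uniform relevance. The effects can then be estimated at rate $n^{-1/2+\eta}$ for every $\eta>0$, while the rate $n^{-1/2}$ is in general unattainable.

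## 1. Introduction

### 1.1 Causal mediation analysis; unmeasured exposure

Immune correlates analyses ask how much of a vaccine's effect is carried by an immune marker, and what the risk of infection would be if the marker were set to a chosen level. Deng, Gilbert, Fong and Zhang (2026), henceforth DGFZ, answer both questions when first infections are of several competing types. They split the total effect on a type-specific cumulative incidence function (CIF) into a mediated effect, a direct effect and an effect through the competing events. They also estimate controlled risk curves.

Their identification results exclude unmeasured common causes of the mediator and the events, and of the events among themselves. Intensity of exposure can violate both conditions. It raises the hazard of every type of infection, and it may be associated with the immune response. DGFZ address the second violation by a sensitivity analysis with a lognormal frailty that is independent of the mediator. With unrestricted baseline hazards, its sensitivity parameter is not identified.

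Their HIV-1 example contains information that this analysis does not use. The antibody VRC01 did not prevent acquisition of resistant viruses (Corey et al., 2021), and such acquisition is the competing event. This event therefore reflects exposure and, plausibly, does not respond to the marker. We ask whether it can replace both no-confounding assumptions.

### 1.2 Earlier work on frailty and competing events

It is well known that a common exposure factor cancels when event types are compared among cases. This underlies the indirect cohort method (Broome, Facklam and Fraser, 1980), sieve analysis (Gilbert, Self and Ashby, 1998), and the use of vaccine-irrelevant infections to debias hazard-based vaccine effects (Ashby et al., 2025). The cancellation gives hazard ratios. Counterfactual risks also depend on the baseline hazard and on the joint law of frailty and mediator.

Elbers and Ridder (1982) separate a baseline hazard from a frailty distribution when the frailty is independent of the regressors. Heckman and Honoré (1989) and Abbring and van den Berg (2003) treat competing risks, again with exogenous regressors. Akhmedov (2026) studies exclusion restrictions under a common Archimedean copula. Ishwaran (1996) and Horowitz (1999) study estimation rates with independent frailty. Honoré (1993) permits dependence between frailty and regressors by using repeated spells, which first-event data do not provide.

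Robins and Tsiatis (1991) and Bijwaard and Ridder (2005) use randomization to estimate parametric transformations of an event time. Proximal mediation analysis allows unmeasured confounding given two proxy variables and completeness conditions (Dukes, Shpitser and Tchetgen Tchetgen, 2023).

### 1.3 Our contribution

First, we prove identification with a shared multiplicative frailty that depends on the mediator in an unknown way (Theorem 1, under Assumptions 1–4). Event types determine the hazards up to one unknown function of time, and randomization determines that function. This is an analogue of the Elbers–Ridder theorem for a confounded regressor and a single spell. It uses no proxy variable and no sensitivity parameter. The two structural restrictions and the relevance condition cannot be dropped (Theorem 2).

Second, we show that the identification can be statistically stable. Its proof uses expansions of every order at time zero, which might suggest logarithmic rates. In the bounded proportional hazards model of Section 4, however, the map from the observed distribution to the effects is Hölder continuous with every exponent below one (Theorem 3). We obtain nearly parametric rates from mediator measurements on cases alone (Theorem 4). Some loss relative to $n^{-1/2}$ is unavoidable (Theorem 5).

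## 2. Decomposing the effect under a confounding frailty

### 2.1 Notation

Let $A\in\{0,1\}$ be the treatment and $M^a$ the potential mediator, which may be a vector. Let $T$ be the time to the first event and $\Delta\in\{1,\ldots,J\}$ its type, with $J\ge2$. Type $k$ is of primary interest, and follow-up ends at $t^*$. The frailty $Z\geq0$ is unmeasured. In Sections 2 and 3, everything is conditional on baseline covariates $X$, which we suppress.

**Assumption 1 (Randomized trial with shared frailty).**

(i) Both arms have positive probability, $(Z,M^0,M^1)\perp A$, and $M=M^A$. Also $E(Z)=1$, and $E(Z\mid M^a)>0$ almost surely.

(ii) Suppose the mediator takes, or is set to, the value $m$, and the treatment acting on type $j$ is $a_j$. Given $(A,Z,M^0,M^1)$, the type-$j$ hazard is then $Z\lambda_j(t;a_j,m)$. Each $\lambda_j$ is measurable and positive, and is right-continuous and bounded in $t$. The sum $\lambda=\sum_j\lambda_j$ is at least a constant $\lambda_{\min}>0$.

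(iii) Given $(A,M)$, the censoring time is independent of $(T,\Delta)$ and is at least $t^*$ with positive probability.

In the trial, $a_j=A$ for every $j$. The condition $E(Z)=1$ fixes the scale of a frailty with finite mean. The sensitivity model of DGFZ with a common loading $\gamma$ takes $Z\propto e^{\gamma\Xi}$, where $\Xi$ is standard normal and independent of the mediator. Assumption 1 imposes neither the distribution nor the independence.

Write $\Lambda_j$ and $\Lambda$ for the time integrals of $\lambda_j$ and $\lambda$. For $\bar a=(a_0,\ldots,a_J)$, the counterfactual CIF is
$$
F_k^{\bar a}(t)=E\int_0^t Z\lambda_k(s;a_k,M^{a_0})
\exp\Big\{-Z\sum_{j=1}^J\Lambda_j(s;a_j,M^{a_0})\Big\}\,ds. \tag{1}
$$
Following DGFZ, start from $\bar a=(0,\ldots,0)$. Switch $a_0$ to one, then $a_k$, and then all remaining components. The successive changes in (1) are the mediated effect $\mathrm{NME}_k$, the direct effect $\mathrm{NDE}_k$ and the competing effect $\mathrm{NCE}_k$.

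### 2.2 Identification

**Assumption 2 (Marker specificity).** There are two event types, labelled $1$ and $J$, and measurable maps $u_1,u_J$ with the following properties.

(i) For $j\in\{1,J\}$, $\lambda_j(t;a,m)$ depends on $m$ only through $u_j(m)$. In each arm, a function of $u_1(M^a)$ that almost surely equals a function of $u_J(M^a)$ is almost surely constant.

(ii) The ratio $\lambda_J(t;1,m)/\lambda_J(t;0,m)$ does not depend on $t$. The laws of $u_J(M^0)$ and $u_J(M^1)$ are not mutually singular.

The second condition in (i) is known as measurable separation (Florens et al., 2008). Two cases are of particular interest.

* *An insensitive competing event.* Suppose $\lambda_J(t;a,m)=\kappa^a b(t)$, with $\kappa$ and $b$ unknown. Assumption 2 holds with $u_J$ constant and $u_1(m)=m$. It places no restriction on the other hazards.
* *Strain-specific markers.* Suppose the hazards of two strains each respond only to the titer against that strain. Part (i) holds if, in each arm, the two titers have a positive joint density on a rectangular support.

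Define
$$
\mu_p(a)=E\{Z\lambda(0;a,M^a)^{-p}\},\qquad p=1,2,\ldots.
$$

**Assumption 3 (Relevance).** $\mu_p(1)\ne\mu_p(0)$ for every $p\ge1$.

Assumption 3 holds if $\lambda(0;1,M^1)\le\lambda(0;0,M^0)$ almost surely, with strict inequality on a subset of $\{Z>0\}$ of positive probability. It also allows treatments that help some people and harm others. Indeed, multiplying all hazards in arm 1 by $\theta$ multiplies $\mu_p(1)$ by $\theta^{-p}$, so the assumption fails for at most countably many $\theta$.

**Assumption 4 (Regularity).** One of the following holds.

(a) All moments of $Z$ are finite, and its conditional law given $M^a$ is almost surely determined by its moments among laws on $[0,\infty)$.

(b) For each $(a,m)$, $\lambda_J(t;a,m)$ equals a convergent power series in $t$ on some interval $[0,t_0)$.

Version (a) covers every frailty with an exponential moment and asks for no further smoothness of the hazards. Version (b) covers every frailty with finite mean, including the lognormal. It holds, for example, if $\lambda_J$ is piecewise polynomial in time with finitely many pieces.

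**Theorem 1 (Identification).** *Consider the class of models satisfying Assumptions 1 and 2 and a fixed version of Assumption 4. The numbers $\mu_p(a)$ are identified. At every model satisfying Assumption 3, the observed-data distribution also identifies:*

1. *the joint law of $(Z,M^a)$, for $a=0,1$;*
2. *$\lambda_j(t;a,m)$, for all $j$, all $t<t^*$, and almost every $m$ under the law of $M^a$.*

*If, in addition, the laws of $M^0$ and $M^1$ are mutually absolutely continuous, then every $F_k^{\bar a}$ is identified, and so are $\mathrm{NME}_k$, $\mathrm{NDE}_k$ and $\mathrm{NCE}_k$.*

In particular, Assumption 3 is a property of the observed distribution.

**Remark 1 (The role of randomization).** Suppose that $\lambda_J=\kappa^ab(t)$, that $b$ is differentiable, and that $E(Z^2)<\infty$. Let $e_a(m)=E(Z\mid M^a=m)$, and let $-d_a(m)$ be the initial slope of the observed log hazard of type $J$. Differentiation gives
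$$
-d_a(m)=\frac{b'(0)}{b(0)}-\lambda(0;a,m)\frac{\operatorname{var}(Z\mid M^a=m)}{e_a(m)}.
$$
Within one stratum, a declining baseline cannot be told apart from depletion of highly exposed participants. Solving for the variance and averaging over the mediator yields
$$
E(Z^2)=E\left\{e_a(M^a)^2+\frac{e_a(M^a)d_a(M^a)}{\lambda(0;a,M^a)}\right\}+\frac{b'(0)}{b(0)}\mu_1(a).
$$
The left side is the same in both arms. We therefore have two linear equations for $E(Z^2)$ and $b'(0)/b(0)$, with a unique solution when $\mu_1(0)\ne\mu_1(1)$.

**Remark 2 (The sensitivity parameter).** Suppose Assumption 4 is replaced by the requirement that all moments of $Z$ be finite. The proof still identifies those moments under Assumptions 1–3. For a lognormal frailty with a common loading, $|\gamma|$ is therefore identified. This is consistent with the non-identification noted by DGFZ, who do not impose Assumption 2.

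**Theorem 2 (Failure of identification).** *The conclusion of Theorem 1 fails if any one of Assumptions 2(i), 2(ii) and 3 is omitted and the others are retained. Without Assumption 2(i), one observed distribution can be compatible both with no mediation and with complete mediation of a nonzero effect.*

## 3. Controlled effects

Setting the treatment to $a$ and the mediator to $m_0$ gives the controlled CIF
$$
F_k^{a,m_0}(t)=\int_0^t E\big[Z\exp\{-Z\Lambda(s;a,m_0)\}\big]\lambda_k(s;a,m_0)\,ds. \tag{2}
$$
Theorem 1 identifies every quantity in (2).

**Corollary 1.** *Under Assumptions 1–4, $F_k^{a,m_0}$ is identified for almost every $m_0$ under the law of $M^a$. The same holds if the intervention also multiplies the competing hazards by specified constants.*

With an insensitive competing event, the corollary needs no overlap of the mediator between arms. It therefore covers an antibody trial in which every placebo recipient has titer zero. Suppose that resistant viruses are unaffected by the antibody, and that the antibody lowers the initial hazard of sensitive viruses at every attained titer. Then Assumptions 2 and 3 hold. The decomposition in Section 2 still requires overlap.

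## 4. Estimation and inference

### 4.1 The model and its stability

We now restore the covariates and suppose that $A\perp(X,Z,M^0,M^1)$. The type-$j$ hazard is
$$
Z\,\kappa^a\,r_j(a,m,X)\,dB_j(t),\qquad B_1=\cdots=B_J=:B_0\ \text{ on }[0,t_1], \tag{3}
$$
for a known $t_1\in(0,t^*]$. Thus the mix of event types is constant during an initial period, after which the baselines may differ. The frailty may depend on $(X,M^0,M^1)$ in any way.

Among cases occurring by $t_1$,
$$
P(\Delta=j\mid T\le t_1,A,M,X)=\frac{r_j(A,M,X)}{\sum_l r_l(A,M,X)}.
$$
The relative hazards can therefore be fitted by multinomial regression among these cases. With an insensitive competing event, $r_J=1$ and $r_j$ is the odds of type $j$ against type $J$. With strain-specific markers, a log-linear model gives a conditional logit. Any factor of $X$ common to all types is absorbed into $Z$.

Let $R_j=r_j(A,M,X)$. Let $R_j^*$ be the relative hazard in the target world. For (1), this is $r_j(a_j,M,X)$. For (2), it is $r_j(a,m_0,X)$, and we set $a_0=\cdots=a_J=a$. Put $W=(R,R^*)$ and write $E_a$ for expectation in arm $a$. Both targets have the form
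$$
\psi(t)=\int_0^t E_{a_0}\Big[Z\kappa^{a_k}R_k^*\exp\Big\{-Z\sum_j\kappa^{a_j}R_j^*B_j(s)\Big\}\Big]dB_k(s).
$$

Fix $K>1$ and let $\mathcal W=[1/K,K]^{2J}$. Let $\Theta$ consist of all $\vartheta=(Q_0,Q_1,\kappa,B)$ such that:

* $Q_a$ is a law for $(W,Z)$ on $\mathcal W\times[0,K]$, and $Q_0,Q_1$ have the same $Z$-marginal, with mean one;
* $\kappa\in[1/K,K]$;
* the $B_j$ are continuous and nondecreasing, agree on $[0,t_1]$, and satisfy $B_j(0)=0$, $B_0(t_1)\ge1/K$ and $B_j(t^*)\le K$.

No smoothness is imposed on the baseline hazards or on the law of $Z$ given $W$. Write $G=\kappa^A\sum_jR_j$.

**Assumption 5 (Uniform relevance).** For some $\delta>0$ and all $p\ge1$,
$$
|E_1(ZG^{-p})-E_0(ZG^{-p})|\ge\delta\{E_1(ZG^{-p})+E_0(ZG^{-p})\}.
$$

Suppose treatment multiplies each participant's initial all-cause hazard by at most $\theta<1$. Then Assumption 5 holds with $\delta=(1-\theta)/(1+\theta)$.

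For a smooth function $f$ on $\mathcal W$, let $\|f\|$ be the largest supremum norm of its partial derivatives of orders $0,\ldots,2J$. Define the case distribution
$$
\Pi_\vartheta(a,j,f,t)=E_a\{f(W)I(T\le t,\Delta=j)\}.
$$
Let $\|\Pi-\Pi'\|_*$ be the supremum of the absolute difference over $a$, $j$, $t\le t^*$ and $\|f\|\le1$.

**Theorem 3 (Stability).** *For every $\eta\in(0,1)$ there is a constant $C=C(J,K,\delta,\eta)$ such that*
$$
\sup_{t\le t^*}|\psi_\vartheta(t)-\psi_{\tilde\vartheta}(t)|\le C\,\|\Pi_\vartheta-\Pi_{\tilde\vartheta}\|_*^{1-\eta}
$$
*whenever $\vartheta,\tilde\vartheta\in\Theta$ and $\vartheta$ satisfies Assumption 5.*

### 4.2 Counterfactual CIFs and decomposed effects

Consider $n$ independent participants, with known allocation probabilities $\pi_a>0$. We allow censoring and two-stage sampling with known probabilities. Let $\omega_i$ be the corresponding inverse-probability weight. It is zero unless the event and mediator are observed, is bounded, and has conditional mean one given the full data of a participant with an event by $t^*$.

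Let $\widehat W_i\in\mathcal W$ be the fitted relative hazards, and put $e_n=E(n^{-1}\sum_i|\widehat W_i-W_i|)$. Define
$$
\widehat\Pi(a,j,f,t)=\frac1n\sum_{i=1}^n\frac{I(A_i=a)}{\pi_a}\,\omega_i f(\widehat W_i)I(T_i\le t,\Delta_i=j).
$$
Only cases contribute mediator values. Let $\hat\vartheta$ minimize $\|\widehat\Pi-\Pi_{\vartheta'}\|_*$ over $\vartheta'\in\Theta$ to within $1/n$, and set $\hat\psi=\psi_{\hat\vartheta}$.

**Theorem 4 (Rate of convergence).** *For every $\eta\in(0,1)$, uniformly over $\vartheta\in\Theta$ satisfying Assumption 5 with a fixed $\delta$,*
$$
E\sup_{t\le t^*}|\hat\psi(t)-\psi(t)|\le C\,(n^{-1/2}+e_n)^{1-\eta}.
$$
*The constant depends only on $J,K,\delta,\eta$ and the bound on $\omega_i/\pi_a$.*

A regular parametric fit has $e_n=O(n^{-1/2})$, and the rate is then $n^{-1/2+o(1)}$. A nonparametric fit passes on its own rate, with an arbitrarily small loss in the exponent. The decomposed effects are differences of such targets and inherit the bound.

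Theorem 3 also gives confidence bands. Suppose $\|\widehat\Pi-\Pi_\vartheta\|_*\le\varepsilon_n$ with probability at least $1-\alpha$. Take the range of $\psi_{\vartheta'}$ over all $\vartheta'\in\Theta$ within $\varepsilon_n$ of $\widehat\Pi$. This band has coverage at least $1-\alpha$, whether or not Assumption 5 holds. Under Assumption 5, its width on the same event is at most $C\varepsilon_n^{1-\eta}$.

**Theorem 5 (The parametric rate is unattainable).** *Let $J=2$, $t_1=t^*=1$, $K\ge4$ and $\delta\le1/3$. There is a controlled CIF $\psi$ and a family $\Theta_0\subset\Theta$ satisfying Assumption 5 for which*
$$
\sqrt n\,\inf_{\hat\psi}\sup_{\vartheta\in\Theta_0}E|\hat\psi-\psi_\vartheta(1)|\longrightarrow\infty.
$$
*This holds with known relative hazards, complete follow-up, and the mediator measured on everyone.*

## 5. Extensions

### 5.1 Frailty that acts differently on each event type

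The multiplicative form can be relaxed if the hazards share a known time profile, as under constant exposure. Replace Assumption 1(ii) by the hazards
$$
b(t)\rho_j(a,m,Z),\qquad \rho_J(a,m,z)=\kappa_az. \tag{4}
$$
Here $b$ is known, positive and integrable, and the constants $\kappa_a>0$ are unknown. The other $\rho_j$ are unknown, finite, nonnegative and nondecreasing in $z$. This permits unequal positive loadings, and it lets the frailty modify the effect of the marker.

**Theorem 6.** *Under Assumptions 1(i), 1(iii) and model (4), the law of $(M^a,Z)$ is identified. Each $\rho_j(a,\cdot,\cdot)$ is identified almost everywhere under that law. If these laws for $a=0,1$ are mutually absolutely continuous, every $F_k^{\bar a}$ is identified.*

### 5.2 Sensitivity to misspecification

Theorem 3 also controls small violations of (3), such as exposure that varies over time.

**Corollary 2.** *Let $\vartheta\in\Theta$ satisfy Assumption 5, and let $(W,Z)$ have law $Q_a$ in arm $a$. Allow the true individual hazards to depend on further unmeasured variables. Suppose that, in both arms and in the target world, they differ from the hazards of $\vartheta$ by at most $\zeta$ in expected $L^1(0,t^*)$ distance, summed over types. Then Theorem 4 holds for the true CIF with $e_n$ replaced by $e_n+\zeta$.*

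## 6. Discussion

In the shared frailty model, event types and randomization supply different information. Under marker specificity, the types show how the mediator changes the hazards. Under relevance, randomization separates changes in the baseline hazard from selection on the frailty. Together they identify cumulative risks.

The gain rests on structural assumptions that need scientific support in each application. Theorem 1 uses a time-constant frailty with a common multiplicative effect. Theorem 6 relaxes the common effect but requires a known time profile. We have not treated unequal loadings together with unknown baseline hazards.

The rate results require bounded frailty, so the lognormal case is covered only for identification. The constants may grow quickly as $\eta$ or $\delta$ decreases. The estimator involves a nonconvex minimization, and we have not studied its computation or its finite-sample performance.

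## Supplementary material

### A. Proof of Theorem 1

Take two models in the class with the same observed distribution, and mark the second by tildes. By Assumption 1 they have the same law of $M^a$. For almost every $m$ they also have the same survival function and observed hazards,
$$
S(t;a,m)=L_{a,m}\{\Lambda(t;a,m)\},\qquad
\alpha_j(t;a,m)=\lambda_j(t;a,m)\,E(Z\mid T\ge t,A=a,M=m),
$$
where $L_{a,m}(x)=E(e^{-xZ}\mid M^a=m)$. The conditional mean is finite, positive and continuous in $t$. By right-continuity, the observed hazards agree at every $t<t^*$.

*Step 1: the hazards differ by a function of time.* Equality of the $\alpha_j$ shows that $\tilde\lambda_j/\lambda_j$ does not depend on $j$. For fixed $(t,a)$, this ratio is thus a function of $u_1(m)$ and also of $u_J(m)$. By Assumption 2(i) it is constant in $m$. Applying this at rational times and using right-continuity gives
$$
\tilde\lambda_j(t;a,m)=c_a(t)\lambda_j(t;a,m)
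$$
for all $j,t$ and almost every $m$ in arm $a$.

The two laws of $u_J(M^a)$ are not mutually singular. Hence there is a value of $u_J$ at which the relation for type $J$ holds in both arms. Assumption 2(ii) then shows that $c_1/c_0$ is constant in time.

At time zero, $c_a(0)\tilde E(Z\mid M^a=m)=E(Z\mid M^a=m)$. Integrating over $m$ gives $c_a(0)=1$. Therefore
$$
c_0=c_1=:c,\qquad c(0)=1.
$$
It follows that $\lambda(0;a,m)$ and $E(Z\mid M^a=m)$ are identified, and so is $\mu_p(a)$.

*Step 2: a dichotomy at zero.* We claim that, as $t\downarrow0$, either
$$
c(t)-1=\beta t^p+o(t^p)\quad\text{for some integer }p\ge1\text{ and }\beta\ne0, \tag{A1}
$$
or
$$
c(t)-1=o(t^p)\quad\text{for every }p. \tag{A2}
$$
Under Assumption 4(b), this holds because $c$ is a ratio of positive analytic functions near zero.

Under Assumption 4(a), fix $(a,m)$ outside the exceptional null sets. Both $L_{a,m}$ and $\tilde L_{a,m}$ are infinitely differentiable on $[0,\infty)$, with negative first derivatives. So $\sigma=\tilde L_{a,m}^{-1}\circ L_{a,m}$ is infinitely differentiable on a right neighbourhood of zero, including at zero. Equality of survival functions gives $\tilde\Lambda=\sigma(\Lambda)$. Taking right derivatives gives $c(t)=\sigma'\{\Lambda(t;a,m)\}$. Since $\Lambda(t;a,m)\sim\lambda(0;a,m)t$, Taylor's theorem for $\sigma'$ proves the claim.

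*Step 3: randomization excludes (A1).* Choose $t_0<t^*$ so that $1/2\le c\le2$ on $[0,t_0]$. For $0<x<\lambda_{\min}t_0/2$, define $t_x$ and $y_x$, both functions of $(a,m)$, by
$$
\tilde\Lambda(t_x;a,m)=x,\qquad y_x=\Lambda(t_x;a,m).
$$
Then $t_x\le2x/\lambda_{\min}$ and $y_x\le2x$, and $t_x/x\to1/\lambda(0;a,m)$ as $x\downarrow0$. Moreover,
$$
\tilde L_{a,m}(x)=L_{a,m}(y_x),\qquad
x-y_x=\int_0^{t_x}\{c(s)-1\}\lambda(s;a,m)\,ds. \tag{A3}
$$

Suppose (A1) holds. Then $|x-y_x|\le Cx^{p+1}$ uniformly in $m$, and
$$
\frac{x-y_x}{x^{p+1}}\longrightarrow\frac{\beta}{p+1}\lambda(0;a,m)^{-p}.
$$
Integrate the first identity of (A3) over the law of $M^a$ and subtract $E(e^{-xZ})$. This gives
$$
\frac{\tilde E(e^{-xZ})-E(e^{-xZ})}{x^{p+1}}
=E\left\{\frac{e^{-y_x(a,M^a)Z}-e^{-xZ}}{x^{p+1}}\right\}
\longrightarrow\frac{\beta}{p+1}\mu_p(a).
$$
The limit follows by dominated convergence, since the integrand is at most $CZ$ in absolute value. The left side does not depend on $a$. Hence $\mu_p(0)=\mu_p(1)$, contrary to Assumption 3.

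*Step 4: the models coincide.* We now know that (A2) holds. Under Assumption 4(b), $c=1$ near zero. By (A3), the Laplace transforms $\tilde L_{a,m}$ and $L_{a,m}$ agree on an interval, so the conditional laws of $Z$ agree.

Under Assumption 4(a), (A2) and (A3) give
$$
|\tilde L_{a,m}(x)-L_{a,m}(x)|\le E(Z\mid M^a=m)\,|x-y_x|=o(x^p)
$$
for every $p$. All conditional moments therefore agree. Up to this point only finiteness of the moments has been used, which proves Remark 2. Moment determinacy now shows that the conditional laws agree.

In either case $\tilde L_{a,m}=L_{a,m}$. This function is strictly decreasing, so equality of survival functions gives $\tilde\Lambda=\Lambda$ on $[0,t^*)$. Hence $c=1$ throughout. Finally, mutual absolute continuity ensures that (1) evaluates each hazard only where it has been identified. ∎

### B. Proofs of Theorems 2 and 6

*Proof of Theorem 2.* Take $J=2$. All models below satisfy Assumption 1 and both versions of Assumption 4.

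Let $\xi$ be uniform on $(0,1)$, and put $M^0=\xi$ and $M^1=\sqrt\xi$. In the first model, $Z=1$ and $\lambda_j(t;a,m)=2-m$. In the second,
$$
Z=\tfrac23(2-\xi),\qquad \lambda_j(t;0,m)=\tfrac32,\qquad
\lambda_j(t;1,m)=\frac{3(2-m)}{2(2-m^2)}.
$$
Both models have observed hazards $2-m$ in both arms. Both satisfy Assumption 2(ii) with $u_J(m)=m$. Both satisfy Assumption 3, because treatment lowers every participant's hazard. The total effect is negative. It equals $\mathrm{NME}_k$ in the first model, whereas $\mathrm{NME}_k=0$ in the second. So Assumption 2(i) cannot be omitted.

Next let $M^0=M^1$ be uniform on $\{2,3\}$. In the first model, $Z=1$, $\lambda_1=(m-1)\theta^a$ and $\lambda_2=\theta^a$. In the second, $Z$ given $M=m$ is gamma with shape and rate $m$, and both hazards are multiplied by $\exp(\theta^at)$. Both models have survival function $\exp(-m\theta^at)$ and the same type probabilities.

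At $a=0$ and $m_0=2$, their controlled survival functions are
$$
e^{-2t}\qquad\text{and}\qquad\tfrac12e^{-2t}+\tfrac12\big(\tfrac13+\tfrac23e^t\big)^{-3}.
$$
These differ for $t>0$ by the arithmetic–geometric mean inequality. If $\theta=1$, only Assumption 3 fails. If $\theta=1/2$, only Assumption 2(ii) fails, and only in the second model. ∎

*Proof of Theorem 6.* Fix $(a,m)$. Put $V=\sum_j\rho_j(a,m,Z)$ and let $\nu$ be its conditional law. On the time scale $x=\int_0^tb$, the type-$j$ subdensity is
$$
\int e^{-xv}\,\nu_j(dv),\qquad \nu_j(dv)=E\{\rho_jI(V\in dv)\mid M^a=m\}.
$$
This transform is finite for $x>0$ and is known on an interval, so it determines $\nu_j$. Since $\sum_j\nu_j(dv)=v\,\nu(dv)$ and $\nu$ has total mass one, $\nu$ is also determined.

The variable $V$ is strictly increasing in $Z$. Thus each $\rho_j$ is a function of $V$, equal to $(d\nu_j/d\nu)(V)$. This identifies the joint law of $(M^a,\rho_1,\ldots,\rho_J)$. Finally, $\kappa_a=E(\rho_J\mid A=a)$ and $Z=\rho_J/\kappa_a$. The statement about $F_k^{\bar a}$ follows from (1), with $b\rho_j$ in place of $Z\lambda_j$. ∎

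### C. Proof of Theorem 3

We use a standard consequence of the two-constants theorem.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $\varrho>0$ with the following property. If $g$ is analytic on the open unit disk, $|g|\le1$ there, and $|g|\le\varepsilon\le1$ on $[0,1)$, then $|g(x)|\le\varepsilon^{1-\eta}$ for $|x|\le\varrho$.*

*Proof.* Let $w(x)$ be the harmonic measure of the slit $[0,1)$ in the slit disk. The two-constants theorem gives $|g(x)|\le\varepsilon^{w(x)}$. The slit disk is simply connected, so zero is a regular boundary point and $w(x)\to1$ as $x\to0$. See Ransford (1995, Sections 4.2–4.3). ∎

Let $D\in(0,2]$ be any upper bound on $\|\Pi_\vartheta-\Pi_{\tilde\vartheta}\|_*$, and put $\varepsilon=D^{1-\eta}$. Below, constants depend only on $J,K,\delta,\eta$ and may change between lines. We use the product bound $\|fg\|\le C\|f\|\|g\|$. The $p$th Taylor coefficient of $g$ at zero is written $[g]_p$.

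*Step 1: remove the baseline.* Define the entire functions
$$
\Phi_{a,f}(x)=E_a\{f(W)(1-e^{-xGZ})\},
$$
and define $\tilde\Phi_{a,f}$ in the same way from $\tilde\vartheta$. For $t\le t_1$,
$$
\sum_j\Pi_\vartheta(a,j,f,t)=\Phi_{a,f}\{B_0(t)\}.
$$
Write $\Phi=\Phi_{0,1}$. We have $\Phi(0)=0$, and $\Phi'\ge1/C$ on $[0,K]$. Also $|\Phi''|\le C$ and $|\tilde\Phi'|\le C$ on the unit disk. The inverse function theorem therefore gives a constant $\varrho_0\in(0,1/K]$ such that
$$
\sigma=\Phi^{-1}\circ\tilde\Phi
$$
is analytic on $|x|\le\varrho_0$, with $\sigma(0)=0$ and $|\sigma|\le1$. It maps $[0,\varrho_0]$ into $[0,1]$.

Each $x\in[0,\varrho_0]$ equals $\tilde B_0(t)$ for some $t\le t_1$. For that $t$ we have $|\Phi\{B_0(t)\}-\Phi\{\sigma(x)\}|\le JD$, and hence $|B_0(t)-\sigma(x)|\le CD$. It follows that
$$
|\tilde\Phi_{a,f}(x)-\Phi_{a,f}\{\sigma(x)\}|\le C\|f\|D,\qquad 0\le x\le\varrho_0.
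$$
On the disk $|x|\le\varrho_0$, the same difference is at most $C\|f\|$. Lemma 1 gives a constant $\varrho_1>0$ such that
$$
|\tilde\Phi_{a,f}(x)-\Phi_{a,f}\{\sigma(x)\}|\le C\|f\|\varepsilon,\qquad |x|\le\varrho_1. \tag{C1}
$$
By Cauchy's estimate, the $p$th coefficient of this difference is at most $C^p\|f\|\varepsilon$ in absolute value.

*Step 2: show that $\sigma$ is close to the identity.* In arm $a$, use the test function $f=G^{-p}$, formed with $\kappa$. Then $\|f\|\le C^p$, and
$$
[\tilde\Phi_{a,f}]_p=\frac{(-1)^{p-1}}{p!}\Big(\frac{\tilde\kappa}{\kappa}\Big)^{ap}\tilde E(Z^p),\qquad
[\Phi_{a,f}]_p=\frac{(-1)^{p-1}}{p!}E(Z^p). \tag{C2}
$$
For $p=1$, (C1) gives $(\tilde\kappa/\kappa)^a=\sigma'(0)+O(\varepsilon)$ for both $a$. Therefore
$$
|\sigma'(0)-1|+|\tilde\kappa-\kappa|\le C\varepsilon. \tag{C3}
$$
By (C3), the first quantity in (C2) differs between arms by at most $C^p\varepsilon$. The second does not depend on the arm. Combining these facts with (C1), the coefficient $[\Phi_{a,f}\circ\sigma-\Phi_{a,f}]_p$ differs between arms by at most $C^p\varepsilon$.

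Write $u(x)=\sigma(x)-x=\sum_{i\ge1}u_ix^i$. For $0\le y\le JK^3$,
$$
e^{-xy}-e^{-\sigma(x)y}=y\,u(x)\,v(x,y),\qquad
v(x,y)=\int_0^1e^{-y\{x+su(x)\}}\,ds.
$$
The coefficients of $v$ in $x$ satisfy $v_0(y)=1$ and $|v_l(y)|\le C^l$ for $l\ge1$. The comparison between arms now reads
$$
\Big|\sum_{i=1}^pu_i\big[E_1\{ZG^{1-p}v_{p-i}(GZ)\}-E_0\{ZG^{1-p}v_{p-i}(GZ)\}\big]\Big|\le C^p\varepsilon. \tag{C4}
$$

Let $p\ge2$ and put $s_p=E_1(ZG^{1-p})+E_0(ZG^{1-p})$, so that $s_p\ge C^{-p}$. By Assumption 5, the multiplier of $u_p$ in (C4) is at least $\delta s_p$ in absolute value. For $i<p$, the multiplier of $u_i$ is at most $C^{p-i}s_p$ in absolute value. Dividing by $\delta s_p$, and using (C3) for $p=1$, we obtain a constant $C_1$ with
$$
|u_p|\le C_1^p\varepsilon+\sum_{i<p}C_1^{p-i}|u_i|,\qquad p\ge1.
$$
Induction gives $|u_p|\le2^{p-1}C_1^p\varepsilon$. Thus $|\sigma(x)-x|\le\varepsilon$ on a disk of constant radius.

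*Step 3: compare the frailty laws.* By Step 2 and (C1), $|\tilde\Phi_{a,f}-\Phi_{a,f}|\le C\|f\|\varepsilon$ on a disk of constant radius. Apply Cauchy's estimate with the test function $fG^{-p}$ and use (C3). This gives
$$
\frac1{p!}\big|\tilde E_a\{f(W)Z^p\}-E_a\{f(W)Z^p\}\big|\le C^p\|f\|\min(\varepsilon,1/p!),\qquad p\ge1, \tag{C5}
$$
where the second bound in the minimum follows from $Z\le K$.

Let $f$ and $g$ have norms bounded by a constant. Expand
$$
Zfe^{-Zg}=\sum_{p\ge1}\frac{(-1)^{p-1}}{(p-1)!}\,fg^{p-1}Z^p.
$$
Apply (C5) to each term, using $\min(\varepsilon,1/p!)\le\varepsilon^{1-\eta}(p!)^{-\eta}$. With $\varepsilon'=\varepsilon^{1-\eta}$, we obtain
$$
\big|\tilde E_a(Zfe^{-Zg})-E_a(Zfe^{-Zg})\big|
\le\varepsilon'\sum_{p\ge1}C^p(p!)^{-\eta}\le C\varepsilon'. \tag{C6}
$$

*Step 4: recover the baselines and the target.* For $s\in[0,K]^J$, let $q_j(s)=E_0(ZR_je^{-ZR\cdot s})$. This function is uniformly Lipschitz and bounded away from zero. By (C6), $\sup_s|q_j-\tilde q_j|\le C\varepsilon'$.

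Put $H_j(t)=\Pi_\vartheta(0,j,1,t)$. Then $dH_j=q_j(B)\,dB_j$, so
$$
B_j(t)-\tilde B_j(t)=\int_0^t\frac{d(H_j-\tilde H_j)}{q_j(B)}
+\int_0^t\Big\{\frac1{q_j(B)}-\frac1{\tilde q_j(\tilde B)}\Big\}d\tilde H_j.
$$
The function $1/q_j(B)$ has total variation at most $C$. Integration by parts therefore bounds the first term by $CD$. The second is at most $C\varepsilon'+C\int_0^t|B-\tilde B|\,d\tilde H_j$. Summing over $j$ and applying Gronwall's inequality gives $\sup_t|B-\tilde B|\le C\varepsilon'$.

Finally, $\psi(t)=\int_0^tq^*(B)\,dB_k$, where
$$
q^*(s)=E_{a_0}\Big[Z\kappa^{a_k}R_k^*\exp\Big(-Z\sum_j\kappa^{a_j}R_j^*s_j\Big)\Big].
$$
This function is uniformly bounded and Lipschitz. By (C3) and (C6), $\sup_s|q^*-\tilde q^*|\le C\varepsilon'$. Write
$$
\psi(t)-\tilde\psi(t)=\int_0^tq^*(B)\,d(B_k-\tilde B_k)+\int_0^t\{q^*(B)-\tilde q^*(\tilde B)\}\,d\tilde B_k.
$$
Integrating the first term by parts bounds the whole expression by $C\varepsilon'=CD^{(1-\eta)^2}$. Since $\eta$ is arbitrary, the theorem follows. ∎

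### D. Proofs of Theorems 4 and 5 and Corollary 2

*Proof of Theorem 4.* The test functions are uniformly Lipschitz. Replacing $\widehat W_i$ by $W_i$ therefore changes $\widehat\Pi$ by at most $Ce_n$ in expected norm. After this replacement, $\widehat\Pi$ is an empirical mean with expectation $\Pi_\vartheta$.

The class $\{f:\|f\|\le1\}$ has smoothness $2J$ in dimension $2J$, so its bracketing entropy at radius $s$ is $O(1/s)$. The indicators $I(T\le t,\Delta=j)$ have bracketing entropy $O\{\log(1/s)\}$. Their products with a bounded weight thus have a bounded bracketing integral. The bracketing maximal inequality gives
$$
E\|\widehat\Pi-\Pi_\vartheta\|_*\le C(n^{-1/2}+e_n);
$$
see van der Vaart and Wellner (1996, Corollary 2.7.2 and Theorem 2.14.2).

The space $\Theta$ is separable in this distance, so $\hat\vartheta$ can be chosen measurably from a countable dense subset. By its definition,
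$$
\|\Pi_{\hat\vartheta}-\Pi_\vartheta\|_*\le2\|\widehat\Pi-\Pi_\vartheta\|_*+1/n.
$$
Theorem 3 and Jensen's inequality complete the proof. ∎

*Proof of Corollary 2.* Couple the true and model event processes so that type-$j$ events occur jointly at the smaller of the two hazards. The probability that their first events differ by $t^*$ is at most $\zeta$. Hence the true case distribution is within $2\zeta$ of $\Pi_\vartheta$, and the true target is within $\zeta$ of $\psi_\vartheta$. The preceding proof now applies. ∎

*Proof of Theorem 5.* Let $M^0=M^1$ be uniform on $\{0,1\}$. Set
$$
B_j(t)=t,\qquad \kappa=\tfrac12,\qquad r_2=1,\qquad r_1(a,0)=3,\qquad r_1(a,1)=1.
$$
Let $\Theta_0$ contain all such models with $Z\in[1/2,3/2]$ and $E(Z)=1$. Treatment halves every hazard, so Assumption 5 holds with $\delta=1/3$. The target is
$$
\psi(1)=F_1^{0,0}(1)=\tfrac34E(1-e^{-4Z}).
$$

Fix an integer $p\ge2$. In the first model, $Z$ is independent of $M$ and uniform on the points $z_i=1/2+i/p$, $0\le i\le p$. In the second, add $\epsilon(-1)^i\binom pi$ to the conditional probability of $z_i$ given $M=1$, where
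$$
\epsilon=\frac{n^{-1/2}}{p(2/p)^p}.
$$
The perturbation has mass zero and first moment zero. The second model therefore belongs to $\Theta_0$ for all sufficiently large $n$.

The conditional Laplace transform changes by $\epsilon\ell(x)$, where $\ell(x)=e^{-x/2}(1-e^{-x/p})^p$. From $ye^{-y}\le1-e^{-y}\le y$ we obtain
$$
\sup_{0\le x\le2}\max\{|\ell(x)|,|\ell'(x)|\}\le p(2/p)^p,\qquad
\ell(4)\ge e^{-6}(4/p)^p.
$$
In the stratum $M=1$, the likelihood involves the transform and its derivative only at $x\le2$. Under the first model both are bounded away from zero in absolute value, uniformly in $p$. The likelihood ratio for one observation is therefore $1+O(n^{-1/2})$. The Kullback–Leibler divergence between the two $n$-sample laws is thus bounded by an absolute constant.

The two targets differ by
$$
\tfrac38\epsilon\ell(4)\ge\frac{3e^{-6}}{8}\cdot\frac{2^p}{p\sqrt n}.
$$
Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the lower limit of $\sqrt n$ times the minimax risk is at least $c\,2^p/p$, for an absolute constant $c>0$. Since $p$ is arbitrary, the theorem follows. ∎
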